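# A quasi-polynomial approximation scheme to minimize the inputs of undirected, self-damped planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the least number of inputs that makes an undirected, self-damped planar network with $n$ states strong structurally controllable can be approximated within a factor $1+\varepsilon$ in deterministic time $2^{(\log n/\varepsilon)^{O(1)}}$. The minimum is taken over arbitrary input patterns. Equivalently, the zero forcing number of planar graphs admits a quasi-polynomial time approximation scheme. The best published ratio for planar graphs that we know of is $O(\sqrt n)$. The proof shows that every forcing process can be modified, at small cost, so that it crosses a balanced separator at only polylogarithmically many instants. The separator need not be small, but it can be computed from polylogarithmically many bits.

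## I. Introduction

Let $\mathcal A\in\{0,*\}^{n\times n}$ and $\mathcal B\in\{0,*\}^{n\times r}$. The pair $(\mathcal A,\mathcal B)$ is *strong structurally controllable* if the system
$$\dot x(t)=Ax(t)+Bu(t)$$
is controllable whenever $A$ and $B$ are non-zero exactly at the $*$-entries of $\mathcal A$ and $\mathcal B$. This property was characterized by Mayeda and Yamada [1], and Weber, Reissig and Svaricek [2] showed how to verify it in linear time. Their motivation was a design problem for networks such as power grids: given $\mathcal A$, find a pattern $\mathcal B$ with the least number $r^*(\mathcal A)$ of columns for which the pair is strong structurally controllable.

The design problem is NP-hard in general [3] and is closely related to zero forcing [4]–[6]. For undirected networks in which every state is self-damped, $r^*(\mathcal A)$ is the zero forcing number of the underlying graph. That number is NP-hard to compute [7], [8], but it is fixed-parameter tractable in the treewidth and in the solution size [7], [9]. Little is known about approximation, and the recent survey [10] names algorithms with provable guarantees as an open challenge. The result closest to ours is due to Cameron, Janssen, Mathew and Zhang [11], who obtain the ratio $w+1$ in polynomial time from a path decomposition of width $w$. For planar graphs this gives $O(\sqrt n)$.

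In this paper, we prove that for undirected, self-damped planar networks the ratio $1+\varepsilon$ can be achieved in quasi-polynomial time. The same holds if polylogarithmically many states violate these assumptions.

The usual approach to planar problems is to remove a separator that is small compared with the optimum. It fails here, because the $k\times k$ grid needs only $k$ inputs and has no balanced separator of size $o(k)$. Forces must therefore be allowed to cross the separator, and the two sides must agree on when they do. We show that polylogarithmically many crossing times suffice and that a suitable separator can be guessed.

Recursion over balanced cuts with short descriptions goes back to the work of Adamaszek and Wiese on rectangles [12]. Our view of forcing as an ordering of edges is a form of the fast-mixed search model of [8]. We also use isolating cuts [13] and two classical separator results [14], [15].

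The remainder of the paper is organized as follows. Section II fixes notation, and Section III reviews the known results that we need. Section IV contains the main result and the algorithm. The analysis of the algorithm rests on one structural proposition, which is proved in Section V.

## II. Notation and terminology

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Logarithms are binary, and all constants in $O(\cdot)$ are absolute. For a weight function $f$ we put $f(Y)=\sum_{y\in Y}f(y)$.

We call $\mathcal A$ *undirected* if it is symmetric, and *self-damped* if all its diagonal entries are $*$. The graph $G$ of an undirected pattern has vertex set $[n]$ and an edge $ij$ whenever $i\ne j$ and $\mathcal A_{i,j}=*$. The pattern is *planar* if $G$ is.

Let the vertices in a set $S$ be black and all others white. A black vertex with exactly one white neighbor may *force* that neighbor to become black. If all vertices can become black in this way, then $S$ is a *zero forcing set*. The least size of such a set is $Z(G)$.

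A vertex set is *connected* if it induces a connected subgraph. In a connected plane graph, the edges leaving a connected set with connected complement form a simple cycle of the dual graph. Hence they occur at most twice on the boundary walk of any face. Every cut is a disjoint union of such cycles.

An object has a *description of length $\ell$* if a fixed polynomial time procedure computes it from the given instance and a string of $\ell$ bits.

## III. Review of known results

For self-damped $\mathcal A$, the two conditions of [1], as stated in [2, Section III], reduce to the following one. The pair $(\mathcal A,\mathcal B)$ is strong structurally controllable if and only if

**(G)** for every non-empty $V\subseteq[n]$, some column $j\in[n+r]\setminus V$ of $(\mathcal A,\mathcal B)$ has exactly one $*$-entry in the rows $V$.

The next lemma is well known for inputs that act on single states [5], [6]. We include the proof to cover arbitrary $\mathcal B$.

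**Lemma 1.** *If $\mathcal A$ is undirected and self-damped, then $r^*(\mathcal A)=Z(G)$.*

*Proof.* Assume (G). Starting from $V=[n]$, repeatedly take a column as in (G) and delete from $V$ the row of its $*$-entry. A column of $\mathcal B$ is used at most once, and each use of a column of $\mathcal A$ is a force. So the rows deleted by columns of $\mathcal B$ form a zero forcing set of size at most $r$.

Conversely, give each vertex of a zero forcing set $S$ its own input. If $V$ meets $S$, an input column satisfies (G). Otherwise, the first vertex that forces a member of $V$ does. ∎

We use two further results.

**Theorem A** (Leighton and Rao [14]). *The width of a linear order of the vertices of a graph is the largest number of edges leaving an initial segment. For a graph with $n$ vertices, an order whose width is within a factor $O(\log^2n)$ of the minimum can be computed in polynomial time.*

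**Theorem B** (Djidjev [15]). *Let the vertices of a planar graph have non-negative weights and non-negative costs $c_v$. There is a vertex set of cost $O\big((\sum_vc_v^2)^{1/2}\big)$ whose removal leaves components with at most $2/3$ of the total weight each.*

## IV. The main result

### A. Main result

**Theorem 1.** *Given a planar graph $G$ with $n$ vertices and $0<\varepsilon<1$, a zero forcing set of size at most $(1+\varepsilon)Z(G)$ can be computed deterministically in time $2^{(\log n/\varepsilon)^{O(1)}}$.*

*Hence, for an undirected, self-damped planar pattern $\mathcal A$, a pattern $\mathcal B$ with at most $(1+\varepsilon)r^*(\mathcal A)$ columns that makes $(\mathcal A,\mathcal B)$ strong structurally controllable can be computed in the same time.*

**Corollary 1.** *Suppose that $\mathcal A$ becomes undirected, self-damped and planar when $a$ suitable states are deleted. Then the same ratio is achievable in time $n^{O(a/\varepsilon)}2^{(\log n/\varepsilon)^{O(1)}}$.*

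*Proof.* Find the $a$ states by enumeration, and let $G$ be the graph of the remaining ones. The conditions of [1] imply (G) for all sets $V$ of remaining states, with the $a$ deleted columns acting as further inputs. Thus $Z(G)\le r^*+a$. Giving separate inputs to the deleted states and to the set from Theorem 1 ensures (G) for the whole pair, and (G) implies both conditions of [1]. This uses at most $(1+\varepsilon)r^*+3a$ inputs, which is at most $(1+2\varepsilon)r^*$ if $r^*\ge3a/\varepsilon$.

Smaller optima are found by enumeration. The test in [2] consists of two runs, in each of which a column of $\mathcal B$ deletes at most one row. Keeping only these entries leaves both runs valid, so two $*$-entries per column suffice. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

Condition (G) also characterizes strong structural controllability of time-varying systems in continuous time, for any diagonal [16]. For that notion, Theorem 1 therefore covers all undirected planar patterns.

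The rest of the paper is devoted to the proof of Theorem 1. Since $Z$ is additive over components, we assume that $G$ is connected.

### B. Instances, schedules and splits

*1) Schedules.* An *instance* $H$ is a connected simple plane graph together with *ports*. A port is a half-edge attached to one vertex and drawn in a face, which is then called a *port face*. Each port is an *entry* or an *exit* and has a prescribed real time. These times are distinct, and only their order matters. Edges and ports are the *elements* of $H$. Every vertex has at least one element.

A *schedule* $t$ assigns distinct real times to the elements, extending the times of the ports. An edge is a *link* from $v$ to $w$ if it is the last element at $v$ and the first at $w$. If both directions qualify, we fix one. An entry is *met* if it is first at its vertex, and an exit is met if it is last. We define
$$\operatorname{cost}(t)=\#\text{vertices}-\#\text{links}-\#\text{met ports}+\tfrac12\#\text{ports}.$$
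Think of each vertex as having two *slots*, first and last. A link uses two slots and a met port uses one, so
$$2\operatorname{cost}(t)=\#\text{unused slots}+\#\text{unmet ports}.\tag{1}$$

**Lemma 2.** *The least cost of a schedule of $G$, without ports, is $Z(G)$. In any schedule, the vertices without an incoming link form a zero forcing set of size $\operatorname{cost}(t)$.*

*Proof.* Color these vertices black and process the links in order of time. When the link from $v$ to $w$ is reached, the incoming links of $v$ and of its other neighbors, if any, have been processed. So $v$ can force $w$.

Conversely, consider a forcing process. At each force from $v$ to $w$, list the edges at $v$ that are not yet listed, with $vw$ last. No edge at $w$ was listed before, since $w$ was white. List all remaining edges at the end. Then every force is a link. ∎

**Lemma 3.** *If an instance of size $n^{O(1)}$ has a schedule of cost at most $s$, where $s\ge1$, then an optimal schedule can be found in time $n^{O(s)}$.*

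*Proof.* By (1), we may guess the unused slots and unmet ports of an optimal schedule. This determines the set of tails and the set of heads of its links.

The links are the only perfect matching of tails to heads along edges. Indeed, let $v\to w$ be the earliest link missing from another such matching, which matches $v$ to $w'\ne w$. The link into $w'$ is not later than $vw'$ and hence is earlier than $vw$. So it belongs to the other matching too, a contradiction.

We compute this matching. A schedule with the prescribed first and last elements and the prescribed order of ports is then found by topological sorting. ∎

*2) The medial graph.* Let $M$ be the plane graph whose *nodes* are the elements of $H$. At each vertex with at least two elements, we join cyclically consecutive elements by an *arc*. These arcs form the *cycle* of the vertex, which bounds a face of $M$. The other faces of $M$ correspond to the faces of $H$. The graph $M$ is connected and has maximum degree at most four.

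A schedule directs each arc from its earlier to its later end. Connectivity and paths in $M$ always ignore these directions. Let $m_v$ be the number of local minima of $t$ on the cycle of $v$, with $m_v=1$ if $v$ has only one element. We call $v$ *singular* if $m_v>1$, and we put
$$\Phi(t)=\operatorname{cost}(t)+\sum_v(m_v-1).$$

**Lemma 4.** *Every schedule of $G$, without ports, satisfies $\Phi(t)=O(\operatorname{cost}(t))$.*

*Proof.* The links partition the vertices into $k=\operatorname{cost}(t)$ directed paths, called chains. Write $v\prec w$ if $v$ precedes $w$ on a chain. In that case no edge at $v$ is later than an edge at $w$. Contracting the chains therefore gives a loopless plane multigraph $G'$ with $k$ vertices. By Euler's formula, its faces of length at least three have total length at most $6k$.

We must count the pairs $(v,e)$ in which $e=vw$ is a local minimum at $v$ but is not first at $v$. Such an edge is not a link. We may assume that $G'$ has more than one edge. Discard the edges that lie on a face of $G'$ of length at least three, or on a face containing a vertex of degree one in $G$. Also discard those with an end of degree two that has no incoming link. This discards $O(k)$ edges of $G'$. We show that no pair remains.

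Otherwise, for $i=1,2$, the face on the $i$-th side of $e$ is bounded by $e$, a chain segment from $v$ to $v_i$, an edge $e_i=v_iw_i$, and a chain segment from $w_i$ to $w$. Both neighbors of $e$ on the cycle of $v$ are later than $e$. So either $v_i=v$, or the first segment starts with the outgoing link of $v$. In both cases $v\preceq v_i$ and $t(e_i)>t(e)$, and hence $w\preceq w_i$.

If $v\prec v_1$ and $v\prec v_2$, then $v$ has degree two and no incoming link, which was excluded. The same holds for $w$. As $G$ is simple, we may assume that $v\prec v_1$, $w_1=w$, $v_2=v$ and $w\prec w_2$. This gives $t(e_2)<t(e_1)<t(e_2)$, a contradiction. ∎

*3) Splits.* A *split* of $H$ starts from a partition of the nodes of $M$ into connected sets. Arcs between different sets are *cut*. If the cycle of a vertex has $j\ge2$ cut arcs, it falls into $j$ runs of consecutive elements, and we replace the vertex by one copy for each run.

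If $j=2$, one copy receives a new exit and the other a new entry. The two ports have the same new time, and each is drawn in the gap between the ends of its run. Their directions and times belong to the data of the split. If $j\ge3$, no ports are added, and the vertex contributes $j-1$ to the *penalty* $p$. Each set of the partition thus becomes an instance $H_i$, called a *part*.

**Example.** Let $H$ be the path $a,b,c$, with $t(ab)=1$ and $t(bc)=3$. Its cost is $1$. Split it at $b$, with an exit next to $ab$ and an entry next to $bc$, both at time $2$. Both ports are met, and each part has cost $1/2$.

**Lemma 5.** *Schedules $t_i$ of the parts combine to a schedule of $H$ of cost at most $p+\sum_i\operatorname{cost}(t_i)$.*

*Proof.* Take the union of the schedules, perturb it to remove ties, and merge the copies one vertex at a time. A link or an old met port is destroyed only if it loses a slot.

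If $j\ge3$, at most $2(j-1)$ slots are lost, and the number of vertices drops by $j-1$.

If $j=2$, old elements lose at most one first slot. They lose none if the new entry is met, because an old element that is first at the other copy then precedes all other elements at both copies. The same holds for last slots and the new exit. So the number of lost slots is at most the number of unmet new ports. One vertex and two ports disappear, and hence the cost does not increase. ∎

### C. Algorithm

The algorithm relies on the following proposition, which is proved in Section V.

**Proposition 1.** *There is a constant $c$ with the following property. Let $0<\delta<1$, $q=\lceil\delta^{-1}\log^2n\rceil$ and $s=(2q(h+1))^c$. Let $H$ be an instance with $m\le3n$ edges, $O(\log n)$ ports per vertex and at most $h$ port faces. Let $t$ be a schedule with $\Phi(t)>s$. Then there are a split with a description of length $s$ and schedules $t_i$ of its parts such that:*

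1. *every part has at most $2m/3$ edges and at most $h+O(q^3\sqrt{h+1})$ port faces;*
2. *$p+\sum_i\operatorname{cost}(t_i)\le\operatorname{cost}(t)+O(\delta)\Phi(t)$ and $\sum_i\Phi(t_i)\le(1+O(\delta))\Phi(t)$.*

The decoding procedure does not know $t$, but it can try all strings. For a parameter $s$, we obtain the following algorithm.

> **Solve**$(H)$
> 1. Take an arbitrary schedule as a candidate.
> 2. If a schedule of cost at most $s$ exists, compute an optimal one by Lemma 3 and return it.
> 3. For every string of $s$ bits that describes a split whose parts each have at most $2/3$ of the edges of $H$, call Solve on all parts. Combine the results by Lemma 5 into a candidate.
> 4. Return the cheapest candidate.

*Proof of Theorem 1.* After $D=O(\log n)$ levels of recursion no edges remain. Each level adds at most one port per vertex, so all instances have size $O(n\log n)$.

Put $\delta=\varepsilon/(c_0D)$ with a large constant $c_0$. Along splits from Proposition 1, the quantity $\sqrt{h+1}$ grows by $O(q^3)$ per level. Thus $h=O(q^6D^2)$ throughout. Choose $s$ for this bound, so that $s=(\log n/\varepsilon)^{O(1)}$. An instance without edges has $\Phi=O(\log n)\le s$ and is settled in step 2. The running time is therefore at most $(2^sn^{O(1)})^{D}n^{O(s)}$, as claimed.

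Let $\delta'=O(\delta)$ bound both error terms in Proposition 1. Consider an instance reached after $i$ such splits, with any schedule $t$. We claim that Solve returns cost at most
$$\operatorname{cost}(t)+\big((1+\delta')^{D-i}-1\big)\Phi(t).$$
If $\Phi(t)\le s$, step 2 is exact. Otherwise the claim follows by downward induction on $i$ from Proposition 1 and Lemma 5.

For $i=0$ and an optimal schedule of $G$, Lemmas 2 and 4 bound the result by $(1+O(D\delta))Z(G)\le(1+\varepsilon)Z(G)$. Lemmas 1 and 2 then yield the zero forcing set and the input pattern. ∎

## V. Existence of cheap splits

We fix $H$ and $t$ as in Proposition 1 and write $\Phi=\Phi(t)$. Arcs of $M$ are always directed by $t$.

We will divide $M$ recursively along minimum cuts that imitate level curves of $t$. Adapting $t$ to all these cuts would be too expensive. However, the expense can be charged locally, and Theorem B selects a balanced separator that carries only a small share of it.

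### A. Regions and level sets

For a node $x$ that is an edge of $H$, let $\mu(x)$ be the absolute difference between its out-degree and its in-degree in $M$. For a port, let $\mu(x)=0$. In both cases, add one for each singular vertex on whose cycle $x$ is a local extremum. Then
$$\mu(M)=O(\Phi).\tag{2}$$
Indeed, $\mu(x)\le6$, and the singular vertices have $O(\Phi)$ local extrema in total. Any other edge with $\mu(x)>0$ is first or last at a vertex where that slot is unused, so (1) applies.

A *region* is a connected set $R$ of nodes. Its *holes* are the faces of the induced graph $M[R]$ that contain a port face or a node outside $R$. Its *rim* is the set of nodes on the boundaries of the holes. A node off the rim is not a port, and all its arcs lie in $M[R]$. Hence the net number of arcs leaving a set $Y\subseteq R$ that avoids the rim has absolute value at most $\mu(Y)$.

For $X\subseteq R$, let $\partial X$ be the set of arcs between $X$ and $R\setminus X$. A *clock* is an injective function $u:R\to\mathbb R$ that increases along every arc of $M[R]$. An arc $x\to y$ *straddles* $\theta$ if $u(x)<\theta<u(y)$. We call $T\subseteq R$ a *level set at $\theta$* if all arcs of $\partial T$ leave $T$ and straddle $\theta$.

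For any injective $u$ on $R$, an *upper component* is a component of a set $\{x\in R:u(x)>\theta\}$. A *side* is a component of $R\setminus K$, where $K$ is an upper component. A side has a connected complement, and it is a level set if $u$ is a clock.

**Lemma 6.** *Let some sides be declared heavy. Then $R$ has a partition into connected classes $\{x\}$, $F_1,\dots,F_k$ with $k\le4$, and $S_1,S_2,\dots$, such that:*

1. *each $R\setminus F_j$ is a heavy side, and each $S_i$ is a side that is not heavy;*
2. *each $S_i$ is adjacent to $x$ or to two of the $F_j$, and no arc joins two of the $S_i$ or two of the $F_j$;*
3. *for $T=\bigcup_iS_i$, every arc of $\partial T$ has $u<u(x)$ at its end in $T$ and $u\ge u(x)$ at its other end.*

*Proof.* Choose a minimal upper component $K$ such that no component of $R\setminus K$ is heavy. One exists, since $R$ qualifies. Let $x$ be the earliest node of $K$, and let $K_1,\dots,K_k$ be the components of $K\setminus\{x\}$. These are upper components, so each $R\setminus K_j$ has a heavy component. That component contains $x$, since otherwise it would be a component of $R\setminus K$.

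Let $F_j$ be its complement. Then $F_j$ consists of $K_j$ and the components of $R\setminus K$ that are adjacent only to $K_j$. Take the remaining components of $R\setminus K$ as the $S_i$. ∎

In a partition into classes, we call an arc between different classes a *border arc*. In Lemma 6, every border arc is incident with $x$ or belongs to some $\partial F_j$. So each face boundary contains $O(1)$ border arcs. At most four border arcs lie outside $\partial T$.

### B. Frames

The next lemma provides a few paths on which a level set can be described exactly.

**Lemma 7.** *Let $R$ be a region with $h\ge1$ holes, let $\omega\ge0$ be a weight on $R$, and let $\beta>0$. Let $R$ be partitioned into classes so that the boundary of each hole contains $O(1)$ border arcs. Let the level set $T$ be a union of classes, with at most four border arcs outside $\partial T$. Then there are paths and pairwise disjoint open discs with the following properties.*

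- **(F1)** *Each path joins two rim nodes and contains exactly one border arc. The rim and the paths form a node set $\Pi$, the* frame*. The frame and its division into classes have a description of length $O((h+1/\beta)\log n)$.*
- **(F2)** *Each disc contains no node of $\Pi$. It is bounded by a closed walk in $\Pi$ with exactly two border arcs, both in $\partial T$. The nodes in the disc form a* strip*, of weight at most $\beta\omega(R)$.*
- **(F3)** *Call a node* loose *if it is neither in $\Pi$ nor in a strip. At most $2\mu(R)+8$ border arcs have a loose end.*

Paths that touch at a node are drawn slightly apart, and the node counts as lying on both.

*Proof.* If $X$ agrees with $T$ on the rim, the net number of arcs of $M[R]$ leaving $X$ is at least $|\partial T|-\mu(R)$. By Menger's theorem, there are at least that many arc-disjoint paths from the rim nodes in $T$ to the other rim nodes.

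Compute a maximum family of such paths, with no inner nodes on the rim, from an acyclic integral flow. An inner node lies on at most two paths. By exchanging their continuations, we may assume that the paths do not cross. The family depends only on the intersection of $T$ with the rim.

Every path meets $\partial T$, so at most $\mu(R)$ paths meet it more than once. Discard these paths, and also the at most four paths containing another border arc. All but $2\mu(R)+8$ border arcs lie on the remaining paths.

After the border arcs are deleted, the boundaries of the holes form $O(h)$ components. Contract a spanning tree of each. The remaining paths become the edges of a loopless plane multigraph with $O(h)$ vertices. By Euler's formula, they fall into $O(h)$ sequences in which consecutive paths bound a face that is a disc.

In each sequence, select the first path. After selecting a path, select the farthest later one such that the nodes strictly between the two weigh at most $\beta\omega(R)$. If there is none, select the next path. Continue until the last path is selected. Any two consecutive steps enclose weight greater than $\beta\omega(R)$, so $O(h+1/\beta)$ paths are selected in total.

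Keep the discs between consecutive selected paths that have weight at most $\beta\omega(R)$. Every node of an unselected path lies in a strip or in $\Pi$, which gives (F3). The description lists the class changes and class labels along the holes, the indices of the selected paths, and the position of the border arc on each. ∎

### C. Cutting a region

Let $\lambda$ be a sufficiently large constant multiple of $\log^2n$.

**Lemma 8.** *Let $R$ be a region with $h$ holes and a clock $u$. Let $\omega$ be a non-zero weight with $0\le\omega(x)\le\omega(R)/100$ for all $x$, and let $0<\beta\le1/100$. Then $R$ has a partition into $O(h+1)$ regions, its* children*, with a description of length $O((h+1/\beta)\log n)$. Each child has weight at most $0.9\,\omega(R)$ and at most $h+O(1)$ holes.*

*Moreover, there are a level set $T$, a union $X$ of children, and disjoint sets called strips, which avoid the rim and weigh at most $\beta\omega(R)$ each. For a strip $Q$, call*
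$$Q^+=Q\cap(X\setminus T),\qquad Q^-=Q\cap(T\setminus X)$$
*its* bumps*, and call arcs between different children* cut*. Then the following hold.*

- **(C1)** *An arc with an end in a strip is cut if and only if it is in $\partial X$. The outside neighbors of a strip lie in no strip and outside $X\triangle T$. At each bump there are at most as many cut arcs as uncut arcs with exactly one end in the bump.*
- **(C2)** *All but $\lambda(\mu(R)+1)$ cut arcs are* certified*, meaning that they belong to $\partial X$ and that each end lies in a bump or outside $X\triangle T$.*
- **(C3)** *Disjoint sets of faces of $M[R]$ can be assigned to the strips so that any two cut arcs at a strip are joined, in the dual graph, by a path of cut arcs through faces assigned to that strip.*

*Proof.* Normalize $\omega(R)=1$.

*Step 1: sets with a small boundary.* We first show that it suffices to describe a connected set $Y$ that avoids the rim and satisfies
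$$\omega(Y)\ge0.2,\qquad|\partial Y|=O(\mu(R)+1).\tag{3}$$
Add to $Y$ all components of $R\setminus Y$ that avoid the rim. The at most $h$ other components become children.

The order of $Y$ by $u$ has width at most $\mu(Y)+|\partial Y|$ in $M[Y]$. By Theorem A, we can compute an order of $Y$ of width $O((\mu(R)+1)\log^2n)$ without knowing $u$. Apply Lemma 6 to this order, calling a side heavy if it has more than half the weight of $Y$. The number of border arcs is at most the width plus four.

Take as children $\{x\}$, the $F_j$, and those $S_i$ that are adjacent to $x$ or weigh more than $0.1$. These are $O(1)$ sets. Group the other $S_i$ by a pair of adjacent sets $F_j,F_{j'}$, and order each group in a fixed way. For one group after another, add an initial segment to $F_j$ and the rest to $F_{j'}$, making the two weights as equal as possible. No weight then exceeds $0.6$.

These choices take $O(\log n)$ bits. The assertions hold with $T=X=\emptyset$ and no strips; the holes are counted in Step 5. If $h=0$, we take $Y=R$. From now on let $h\ge1$.

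*Step 2: minimum cuts.* Give the $i$-th arc the length $1+2^{-i}$. For $C\subseteq R$ and a set $P$ of *pins* containing the rim, let $X(C,P)$ be the set that agrees with $C$ on $P$ and has a boundary of least length. It is unique, and it also minimizes the number of boundary arcs. We use three consequences of minimality and uniqueness.

- (a) Every component of $X(C,P)$, and of its complement, contains a pin.
- (b) Suppose that $P$ contains a frame and that $C$ is a union of its classes. Then $\partial X(C,P)$ has no more arcs with a loose end than $\partial C$ has. To see this, replace $X(C,P)$ by $C$ on the loose nodes.
- (c) Adding one pin changes $X(C,P)$ on a connected set, or not at all. Otherwise, switching a component of the difference that avoids the new pin would have opposite effects on the lengths of the two minimum cuts.

For each side $S$, Lemma 7 gives a frame $\Pi_S$ for the two classes $S$ and $R\setminus S$. Declare $S$ heavy if $\omega(X(S,\Pi_S))>1/2$, and apply Lemma 6. Every resulting class $C\ne\{x\}$ then has a frame $\Pi_C$ for $\{C,R\setminus C\}$ with $\omega(X(C,\Pi_C))\le1/2$.

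Let $\Pi$ be a frame for the whole partition into classes, with the level set $\bigcup_iS_i$. Put $X_C=X(C,\Pi)$.

*Step 3: some $X_C$ weighs more than $0.9$.* If $C=\{x\}$, then $|\partial X_C|\le4$. One of the at most four components of $X_C\setminus\{x\}$ then satisfies (3).

Otherwise, pass from $\Pi_C$ to $\Pi_C\cup\Pi$, and then to $\Pi$, one pin at a time. Add the nodes of a path from its ends towards its border arc, and remove nodes in the reverse manner. Every intermediate pin set $P$ contains one of the two frames. Moreover, each pin is joined to the rim through pins, without crossing $\partial C$.

Consider the first $P$ for which $X(C,P)$ weighs more than $1/2$. If it weighs more than $0.9$, the last change weighs more than $0.4$. By (c), this change is connected. It avoids one of the frames and is too heavy for a strip, so it consists of loose nodes. By (b) and (F3), it satisfies (3).

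If $X(C,P)$ weighs at most $0.9$, take its components and those of its complement as children. By (a), each meets the rim, so there are $O(h)$ of them. Let $T=C$ if $C$ is one of the $S_i$, and $T=R\setminus C$ otherwise. Put $X=X(T,P)$, and use the strips of a frame contained in $P$. Since bumps contain no pins, minimality gives (C1). Property (C2) follows from (b) and (F3).

*Step 4: every $X_C$ weighs at most $0.9$.* The sets $X_C$ are disjoint. Indeed, replacing $X_C$ and $X_{C'}$ by $X_C\setminus X_{C'}$ and $X_{C'}\setminus X_C$ does not increase the sum of the boundary lengths. Call the components of the sets $X_C$ *cores*. Each core meets the rim, so there are $O(h)$ cores.

Every component of $R\setminus\bigcup_CX_C$ is adjacent to at least three of the $X_C$. Otherwise it could be added to one of them without lengthening its boundary. By planarity, there are $O(h)$ such components.

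The boundary of a strip meets just two classes, so the strip is covered by the two corresponding sets $X_C$. Hence the leftover components consist of loose nodes. By (b) and (F3), only $O(\mu(R)+1)$ arcs of $\bigcup_C\partial X_C$ have a loose end. If a leftover component weighs at least $0.2$, it therefore satisfies (3).

Otherwise, take the cores and the leftover components as children. Put $T=\bigcup_iS_i$ and $X=\bigcup_iX_{S_i}$, and use the strips of $\Pi$. On a strip and its boundary, $X$ coincides with a single $X_{S_i}$, and its complement coincides with a single other $X_C$. This gives (C1). A cut arc without a loose end is certified unless it is one of the at most four border arcs outside $\partial T$. This gives (C2).

*Step 5: the remaining assertions.* In Steps 3 and 4, assign to each strip the faces in its disc. A cut arc at the strip lies on a dual cycle of cut arcs. This cycle cannot stay in the disc, because every child meeting the strip also meets the rim. It can leave the disc only through the two border arcs on its boundary, so it passes through both. This proves (C3).

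Let $R'$ be a child. A component of $R\setminus R'$ that meets the rim of $R$ lies in the same face of $M[R']$ as a hole of $R$. There are $O(1)$ other components in Step 1, and none for the children of Steps 3 and 4. So $R'$ has at most $h+O(1)$ holes.

In all cases, the children are computed from at most two frames and $O(\log n)$ further bits. ∎

### D. The hierarchy and the separator

From now on, $h$ again bounds the number of port faces of $H$. Put $\tau=\Phi/q^3$ and $\beta=(2q(h+1))^{-c'}$. Here $c'$ is a large constant, and the constant $c$ of Proposition 1 is large compared with $c'$. Since $\Phi>s$, we have $m\ge1$, and $\Phi=O(m\log n)$.

*1) Construction.* Initially, give each node the weight $\omega(x)=100\lambda\mu(x)$, plus $\Phi/m$ if $x$ is an edge of $H$. Start with the region of all nodes and the clock $t$.

As long as a region $R$ has weight greater than $\tau$, apply Lemma 8 with its clock $u_R$. Let $T_R$ and $X_R$ be the resulting sets, where $T_R$ is a level set at $\theta_R$. Then increase the weights by the following *charges*:

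- for each uncertified cut arc, add $1$ at both ends;
- for each strip $Q$ with a cut arc, add $\mu(Q)$ at both ends of one such arc;
- for each singular vertex whose cycle lies in $R$ and has a cut arc, add $1$ at both ends of one such arc.

The regions that are not cut further are the *leaves*.

*2) Clocks of the children.* Choose a tiny $\eta>0$. For the bumps $B$ of $R$, choose pairwise disjoint open intervals $I_B$, lying in $(\theta_R-\eta,\theta_R)$ if $B=Q^+$ and in $(\theta_R,\theta_R+\eta)$ if $B=Q^-$.

For $B=Q^+$, let $g_B$ fix all values below $\theta_R-\eta$ and map $(\theta_R,\infty)$ increasingly onto $I_B$. For $B=Q^-$, let $g_B$ fix all values above $\theta_R+\eta$ and map $(-\infty,\theta_R)$ increasingly onto $I_B$. The function $u_{R'}$ of a child $R'$ is $g_B\circ u_R$ on each bump $B$, and $u_R$ elsewhere. Lemma 9 below shows that it is a clock.

For a set $\mathcal F$ of bumps, define $u_R^{\mathcal F}$ in the same way, from the root downwards, but applying only the maps $g_B$ with $B\in\mathcal F$. There are finitely many such functions. We choose $\theta_R$ and $\eta$ so that none of them has a value within $\eta$ of $\theta_R$. All choices are generic, so that no ties occur.

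*3) Size of the hierarchy.* The charges made when $R$ is cut total at most $4\lambda(\mu(R)+1)\le0.05\,\omega(R)$. So each child, with its charges, weighs at most $0.95\,\omega(R)$. By (2), the depth is $d=O(\log q)$.

The regions on one level are disjoint. Hence the total weight, including all charges, stays below some $W=O(d\lambda\Phi)$. The number $N_0$ of regions that are cut and the number $N$ of leaves satisfy
$$N_0\le dW/\tau=O(q^5),\qquad N=O(N_0(h+d)).$$
Every region has at most $h+O(d)$ holes. None of these bounds depends on $\beta$.

A node has weight $O(\lambda+d+d\beta W)\le\tau/100$, so the hypothesis of Lemma 8 holds throughout. By the choice of $c'$ and $c$, we also have
$$N\le\delta\Phi,\qquad N_0(4^d+N+h+d)\,\beta W\le\delta\Phi.\tag{4}$$

*4) The split.* Contracting the leaves gives a planar graph. Apply Theorem B, where the weight of a leaf is its number of edges of $H$ and its cost is its $\omega$-weight plus $\sqrt{W\tau/N}$. The squared costs sum to at most $4W\tau$. We obtain $O(\sqrt N)$ *separator leaves* of total $\omega$-weight
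$$O(\sqrt{W\tau})=O(\delta\Phi).\tag{5}$$
Partition the nodes of $M$ into the separator leaves and the components of the remainder. A leaf contains at most $m/q^3$ edges of $H$, so every part has at most $2m/3$ edges.

The port faces of a part correspond to holes of its node set. A separator leaf has at most $h+O(d)$ holes. For any other part, each component of its complement contains a separator leaf, so the part has at most $h+O(\sqrt N)$ holes. This proves the first assertion of Proposition 1.

It remains to specify the new ports. For a vertex whose cycle is cut twice by the split, fix one of the two arcs, and let $R$ be the region at which that arc was cut. The two new ports get the time $\theta_R$. If the arc is in $\partial X_R$, the copy containing its end in $X_R$ gets the exit; otherwise we use any fixed rule. Pairs of ports with equal times are moved slightly apart in a fixed order.

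The split is determined by the partitions from Lemma 8, the children that form each $X_R$, the separator leaves, and the order of the $\theta_R$ among themselves and the old port times. This takes at most $s$ bits. The weights, clocks and bumps are not needed to decode it.

### E. Adapting the schedule

We will apply only a few of the maps $g_B$. The next lemma ensures that the sets $T_R$ nevertheless remain level sets.

**Lemma 9.** *Let $R$ be a region at depth $i$, and let $\theta\in\mathbb R$. Then $u_R$ is a clock. Moreover, there is a set $\mathcal F(R,\theta)$ of at most $4^i$ bumps such that, for every $\mathcal F\supseteq\mathcal F(R,\theta)$, the function $u_R^{\mathcal F}$ is a clock, and every arc of $M[R]$ that straddles $\theta$ under $u_R$ also does so under $u_R^{\mathcal F}$.*

*Proof.* For the root, take the empty set. For a child $R'$ of $R$, take $\mathcal F(R,\theta_R)\cup\mathcal F(R,\theta)$. If $\theta\in I_B$ for a bump $B$ of $R$, which is then unique, also include $B$ and $\mathcal F(R,g_B^{-1}(\theta))$.

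For arcs of $M[R']$ that meet no bump of $R$, the assertions follow by induction. Suppose that an arc meets a bump $B$. By (C1), either it lies within $B$, or it belongs to $\partial T_R$ and its other end is in no bump. In the latter case it straddles $\theta_R$ under both $u_R$ and $u_R^{\mathcal F}$, so $g_B$ fixes the value at that other end. In both cases, applying $g_B$ on $B$ amounts to applying it to both ends of the arc. Since $g_B$ is increasing, the arc keeps its direction.

Now let the arc straddle $\theta$ under $u_{R'}$. If $\theta\notin I_B$, it straddles $\theta$ under $u_R$, and hence under $u_R^{\mathcal F}$. It still does so whether or not $g_B$ is applied. If $\theta\in I_B$, it straddles $g_B^{-1}(\theta)$ under $u_R$, and hence under $u_R^{\mathcal F}$. As $B\in\mathcal F$, it straddles $\theta$ under $u_{R'}^{\mathcal F}$. ∎

Call a strip of $R$ *used* if an arc at it was cut at $R$ and is also cut by the split. Let $\mathcal F$ consist of the bumps of all used strips and all the sets $\mathcal F(R,\theta_R)$. Let $t^*$ arise from $t$ by applying the maps of these bumps from the root downwards. Ports are rim nodes and do not move, so $t^*$ is a schedule.

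**Lemma 10.** $\sum_{B\in\mathcal F}\mu(B)=O(\delta\Phi)$.

*Proof.* Call a face of $M$ a *junction* if its boundary walk passes between different leaves at least three times. The arcs between different leaves form a dual graph with $N$ faces and no vertex of degree one. By Euler's formula, there are at most $2N$ junctions, with at most $6N$ such passages in total.

Call a strip of $R$ *exceptional* if a junction or a hole of $R$ is assigned to it in (C3). The cut arcs at any other strip all join the same two leaves. If such a strip $Q$ is used, one of these two leaves is a separator leaf, and it received the charge $\mu(Q)$. By (5), these strips contribute $O(\delta\Phi)$.

There are $O(N_0(N+h+d))$ exceptional strips, and the sets $\mathcal F(R,\theta_R)$ contain at most $N_04^d$ bumps. Each has $\mu$-weight at most $\beta W$. Now apply (4). ∎

**Lemma 11.** *Only $O(\delta\Phi)$ arcs have different directions under $t$ and $t^*$. All but $O(\delta\Phi)$ arcs cut by the split leave $X_R$ and straddle $\theta_R$ under $t^*$, where $R$ is the region at which the arc was cut.*

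*Proof.* By Lemma 9 and its proof, an arc keeps its direction until it is cut. After the maps of that region are applied, its ends are rim nodes and never move again. So it suffices to consider one region $R$ with the clock $u=u_R^{\mathcal F}$, for which $T_R$ is a level set at $\theta_R$.

Let $B=Q^+$ be in $\mathcal F$. The uncut arcs with exactly one end in $B$, say $a$ of them, belong to $\partial T_R$ and enter $B$. Let $b$ cut arcs enter $B$ and $b'$ cut arcs leave it. By (C1), $b+b'\le a$. Since $b'-b-a\ge-\mu(B)$, we get
$$b\le\mu(B)/2.$$
The map $g_B$ moves nodes only to earlier times, so it can reverse only these $b$ arcs.

Let $B_0$ be the set of nodes of $B$ with $u<\theta_R$. Every arc entering $B_0$ is one of the same $b$ arcs. Hence at most $b+\mu(B)$ arcs leave $B_0$. It follows that all but $2\mu(B)$ cut arcs at $B$ leave $B$ and have both ends later than $\theta_R$. For these arcs, $g_B$ moves the tail below $\theta_R$. The head lies outside $X_R$ and stays above $\theta_R$.

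The case $B=Q^-$ is symmetric. A certified arc with no end in a bump belongs to $\partial T_R$ and already has the required property. A certified arc that is cut by the split and meets a bump lies at a used strip, whose bumps are in $\mathcal F$. Finally, each uncertified arc cut by the split has been charged to a separator leaf. Lemma 10 and (5) complete the proof. ∎

*Proof of Proposition 1.* Only the second assertion remains. First compare $t^*$ with $t$. The first and last elements at a vertex can change only if an arc of its cycle is reversed, or if the vertex is singular and one of its local extrema lies in a bump in $\mathcal F$. By Lemmas 10 and 11, this concerns $O(\delta\Phi)$ vertices. Each of them changes the cost by at most two, and each reversed arc changes one number $m_v$ by at most one. So both the cost and $\Phi$ grow by $O(\delta\Phi)$.

Now let $t_i$ be the restriction of $t^*$ to the part $H_i$, extended by the new ports. Call a split vertex *clean* if its face is not a junction, it is not singular under $t^*$, and its cut arcs have the property in Lemma 11.

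A clean vertex has exactly two cut arcs. They join the same two leaves, so they were cut at the same region $R$. As the vertex is not singular, one run lies entirely before $\theta_R$ and the other entirely after it. Both new ports are therefore met, the old first and last elements keep their slots, and neither copy is singular. Splitting a clean vertex thus changes neither the total cost nor the total of $\Phi$.

Splitting any other vertex into $j$ copies adds $O(j)$ to the total cost, to the total of $\Phi$ and to the penalty. For junctions, the numbers $j$ sum to at most $6N=O(\delta\Phi)$. Every other split vertex that is not clean has $j=2$. It is either singular under $t$, and then it was charged to a separator leaf, or its cycle contains one of the $O(\delta\Phi)$ exceptional arcs of Lemma 11. By (5), the total increase is $O(\delta\Phi)$. ∎

## VI. Concluding remarks

Theorem 1 implies that zero forcing on planar graphs is not APX-hard unless every problem in NP can be solved in quasi-polynomial time. The exponent in our running time is large, and we do not propose the algorithm for practical use.

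We have not shown that a polynomial time scheme exists, and we prove no hardness result for the planar case. Apart from the exceptional states in Corollary 1, our proof does not cover directed networks or time-invariant networks without self-damping.
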